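# The Price of Convexity in Hogwild Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy GNNs tolerate asynchronous inference because their embeddings minimize a sum of convex local energies. We determine what this convexity costs in long-range computation. The task is to relay a label through $n$ lookup tables along a chain. Consider any energy GNN with embedding dimension $k$ whose conditioning and inverse margin are at most $\Lambda$. We prove that it does no better than chance, asymptotically, unless $k\log\Lambda=\Omega(n)$, however its energies are parameterized. We also construct energy GNNs that meet this bound within a factor $n^{o(1)}$, at all widths from $n^{o(1)}$ to $n$. In contrast, a fixed-point GNN of width $O(\log n)$ solves the task with constant margin under asynchronous execution. The two known routes to hogwild inference are therefore exponentially separated. Both bounds rest on a characterization, by low-rank matrices, of what convex energies can compute on a chain.

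## 1 Introduction

Agents in a sensor network or robot swarm often need information that originates far away and is transformed at every hop. Graph neural networks (GNNs) are a natural way to learn such computations, but layered GNNs rely on synchronization that these systems lack.

Solodova et al. (2025) identify two kinds of architecture that need no synchronization. Fixed-point GNNs iterate a contraction, and optimization-based GNNs minimize a convex objective. They propose the *energy GNN*, an optimization-based model whose local terms are input-convex neural networks. It outperforms the other implicit models they test at copying, counting and summing along chains.

This success raises the question of whether convex energies suffice for asynchronous inference in general. Not every fixed-point equation is the optimality condition of a convex problem, but that observation says little about predictions. An energy may use different embeddings, depend arbitrarily on the features, and send information in both directions. The chain experiments do not decide the question either, since copying, counting and summing are linear recurrences.

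In this work we answer it on chains. We change the copying task so that neighboring agents use different names for the same objects, and a label must be translated by $n$ tables on its way down the chain. Let $k$ be the embedding dimension, and let $\Lambda$ bound the conditioning and the inverse margin. We show that the number of tables an energy GNN can handle is

$$
n=(k\log\Lambda)^{1\pm o(1)}
$$

for widths between $n^{o(1)}$ and $n$. Classical decay estimates allow a range polynomial in the condition number. For this task, conditioning helps only logarithmically.

The impossibility half holds on random inputs, for any number of parameters, and for monotone equilibria that have no energy at all. It yields a task with four possible node features, on chains of length $\ell$, that a fixed-point GNN with $O(\log\ell)$ neurons solves. Every energy GNN for this task needs width $\ell^{\Omega(1)}$ or $\Lambda\ge\exp(\ell^{\Omega(1)})$.

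## 2 Preliminaries

Norms are Euclidean unless stated otherwise, and logarithms are natural.

### 2.1 Tasks on Chains

A chain has nodes $1,\dots,\ell$, and each edge carries its direction as a feature. An input $x=(x_1,\dots,x_n)$, with $n\ge2$, lies in a finite product set $X$. Node $\ell$ must predict a label $\chi(x)\in\{\pm1\}$.

The chain consists of $n$ consecutive blocks. Block $j$ has an opening marker node, a fixed number of nodes whose features encode $x_j$, and a closing marker node. Thus the features of a node in block $j$ and of its neighbors depend only on $x_j$. In the *compact layout* a single node holds $x_j$, so $\ell=3n$.

In the **relay task**, $N$ is even, $[N]=\{0,\dots,N-1\}$, and each $x_j$ is a table $[N]\to[N]$. The pointers and the label are

$$
s_0=0,\qquad s_j=x_j(s_{j-1}),\qquad \chi(x)=(-1)^{s_n}.
$$

For $N=2^b$ we also use the *spelled layout*, which lists each table one bit per node. It has four feature values and length $\ell=n(bN+2)$.

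### 2.2 Energy GNNs and Monotone Equilibria

Node $i$ has an embedding $h_i\in\mathbb R^k$, where $k$ is the *width*. Write $H=(h_1,\dots,h_\ell)$. An **energy GNN** computes

$$
H^x=\arg\min_H\ \frac\beta2\|H\|^2+\sum_{i=1}^{\ell}u^i_x(H).
$$

Here $\beta>0$, and $u^i_x$ is convex and depends only on the embeddings and features of $i$ and its neighbors. We allow any such functions, with no weight sharing. This includes all variants of Solodova et al., as well as Laplacian denoising objectives.

More generally, a **monotone equilibrium GNN** computes the solution $H^x$ of

$$
\beta H+\sum_{i=1}^{\ell}g^i_x(H)=0,
$$

where the forces $g^i_x:\mathbb R^{\ell k}\to\mathbb R^{\ell k}$ satisfy the following.

**Assumption 2.1.** For all $i$ and $x$:

- (a) (Locality) $g^i_x$ depends only on the embeddings and features of $i$ and its neighbors, and is supported on the coordinates of these nodes.
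- (b) (Monotonicity) $\langle g^i_x(H)-g^i_x(H'),H-H'\rangle\ge0$ for all $H,H'$.
- (c) (Regularity) $g^i_x$ is $L$-Lipschitz and $\|g^i_x(0)\|\le G$.

The equation is strongly monotone and Lipschitz, so it has exactly one solution. Smooth energy GNNs are the case $g^i_x=\nabla u^i_x$. Proposition 4.3 covers nonsmooth ones.

The readout is any function $\mathbb R^k\to\{\pm1\}$. Fix a margin $\gamma>0$. The network *classifies* $x$ if the readout equals $\chi(x)$ on the closed ball of radius $\gamma$ around $h^x_\ell$. Its **dynamic range** is

$$
\Lambda=\max\Big\{\ell,\ \frac L\beta,\ \frac{G}{\beta\gamma}\Big\}.
$$

The second entry measures conditioning. The third compares the scale of the embeddings with the accuracy the readout requires. Rescaling all embeddings or all forces leaves $\Lambda$ unchanged.

## 3 Fixed-point vs. Optimization-based GNNs

### 3.1 Fixed-point GNNs

The relay task is easy for a fixed-point GNN, since only the current pointer has to cross a block boundary.

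**Proposition 3.1.** Let $N=2^b$. In either layout, a weight-shared fixed-point GNN of width $O(b)$ classifies every input of the relay task with margin $1/5$. Its update is a max-norm contraction with factor $1-1/\ell$. If update intervals and staleness are at most $B$, it reaches its fixed point from any initialization within $2B\ell$ steps. In the spelled layout, its update is a ReLU network with $O(b)$ units.

The construction is standard and is given in Appendix A.

### 3.2 Optimization-based GNNs

What an energy GNN can compute is governed by a matrix condition. A **certificate** of rank $d\ge1$ and size $R\ge1$ for a task $\chi$ is a sequence of matrices $K_0,\dots,K_n\in[-R,R]^{X\times X}$, each of rank at most $d$, such that:

- (C1) $K_0=K_n=0$.
- (C2) $K_j(x,y)\le K_{j-1}(x,y)$ whenever $x_j=y_j$.
- (C3) $K_{n-1}(x,y)\ge1$ whenever $x_n=y_n$ and $\chi(x)\ne\chi(y)$.

Informally, $K_j(x,y)$ is the power that the difference between two equilibria carries across the $j$-th block boundary. Condition (C2) says that a block with the same features in both inputs can only absorb power.

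**Theorem 3.2.** Consider any task in the compact layout.

- (a) If a monotone equilibrium GNN of width $k$ and dynamic range $\Lambda$ classifies every input, then the task has a certificate of rank $4k+2$ and size $4\Lambda^8$.
- (b) If the task has a certificate of rank $d$ and size $R$, then a smooth energy GNN of width $d$ and dynamic range $(\ell dR)^{O(1)}$ classifies every input.

See Appendix B for the proof. In particular, a monotone equilibrium on these chains can be replaced by a convex energy of width $4k+2$ and dynamic range $(k\Lambda)^{O(1)}$. Requiring the forces to be gradients costs little. The limitation below comes from monotonicity.

## 4 The Range of a Convex Energy

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $N\ge n^{10}$, and consider the relay task in any layout. A monotone equilibrium GNN of width $k$ and dynamic range $\Lambda$ classifies a uniformly random input with probability at most

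$$
\frac12+C\Big(\frac{k\log\Lambda}{n}\Big)^{1/3}.
$$

The proof is in Appendix C. To see the idea, take inputs that differ only in table $j$. The later blocks absorb the power injected there, so a random one of the next $w$ blocks absorbs about a $1/w$ fraction at most. The matrix recording the absorption in that block has rank $O(k)$. When $w$ is a large multiple of $k$, low rank forces other entries to be small as well, including those for inputs that first differ *at that block*. The power that a table can inject therefore falls by a constant factor every $O(k)$ blocks. After $O(k\log\Lambda)$ blocks it is too small to move the output by the margin.

Take $N$ to be the power of two in $[n^{10},2n^{10})$. The spelled layout then has $\ell=O(n^{11}\log n)$, and Proposition 3.1 and Theorem 4.1 give the separation.

**Corollary 4.2.** For infinitely many $\ell$, there is a task on chains of length $\ell$ with four feature values such that:

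- (a) a fixed-point GNN with $O(\log\ell)$ ReLU units classifies every input with constant margin under asynchronous inference;
- (b) every monotone equilibrium GNN that classifies $51\%$ of the inputs has $k\log\Lambda\ge\ell^{1/12}$.

Nonsmooth activations do not avoid the bound. Neither does stacking a few energy layers, which Solodova et al. suggest as future work.

**Proposition 4.3.** After changing $C$, Theorem 4.1 also holds:

- (a) for convex $G$-Lipschitz energies $u^i_x$ with no smoothness assumption, taking $\Lambda=\max\{\ell,G/(\beta\gamma)\}$;
- (b) with $D^2k$ in place of $k$, for a stack of $D$ equilibrium layers. Here each local force also reads the previous layer's embeddings on its neighborhood, is monotone in its own layer, and satisfies Assumption 2.1(c) jointly in the two layers.

See Appendix D for the proof.

## 5 Energy GNNs of Nearly Optimal Range

A first attempt at the relay task represents pointers by nearly orthogonal vectors. Inner products of size $\varepsilon$ take dimension $O(\varepsilon^{-2}\log N)$, and each table distorts distances by a factor $1+O(\varepsilon)$. Polynomial dynamic range then calls for width about $n^2$. A better construction shows that Theorem 4.1 gives the correct exponent.

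**Theorem 5.1.** Let $N\le n^{O(1)}$ and $1\le w\le n$. In the compact layout, a smooth energy GNN classifies every input of the relay task with

$$
k\le w\cdot\exp\!\big(O(\sqrt{\log n}\,\log\log n)\big),\qquad \log\Lambda=O(n/w+\log n).
$$

The construction, given in Appendix E, keeps pointers from several time scales. It uses error-correcting codes of these pointers to spread the inputs over about $w$ buckets. A table distorts a pair of inputs only when they share a bucket. For every pair that stays distinct, this happens just $n^{o(1)}$ times in $w$ steps.

For $n^{10}\le N\le n^{O(1)}$, Theorems 4.1 and 5.1 together determine the trade-off. At widths between $n^{o(1)}$ and $n$, the least possible $\log\Lambda$ is $n^{1\pm o(1)}/k$. The least width compatible with polynomial dynamic range is $n^{1\pm o(1)}$.

## 6 Related Work

Solodova et al. (2025) introduce energy GNNs and study their convergence under asynchrony. Yang et al. (2021) compare fixed-point and optimization-based GNNs for particular parameterizations. Liu et al. (2025) characterize the maps expressible by regular contractive implicit models, without locality constraints. Winston and Kolter (2020) and Jafarpour et al. (2021) develop the Euclidean monotone and max-norm approaches to well-posed equilibria. Corollary 4.2 separates local versions of these two approaches.

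Scellier and Mishra (2024) simulate ReLU networks by resistive networks, which minimize a convex energy, using weights that scale exponentially with depth. Theorem 4.1 shows that an exponential scale is necessary for all narrow convex energies on the relay task.

Existing range bounds come from the decay of influence (Demko et al., 1984; Liu et al., 2022), and they permit a range polynomial in the conditioning. Bounds that count the bits crossing a cut (Loukas, 2020) apply to all message passing, so they apply equally to the network of Proposition 3.1. Neither kind gives our separation.

Our proofs borrow several ideas. The power balance behind Theorem 3.2(a) is classical in the theory of monotone networks (Minty, 1960), and the passage from a factorization to a convex program is in the spirit of Yannakakis (1991). Lemma C.1 adapts the center-of-gravity protocol of Tsitsiklis and Luo (1987). Lemma C.3 follows the pointer-chasing method of Nisan and Wigderson (1993). Lemma C.2 is related to the fact that near-identity matrices have large rank (Alon, 2009). The upper bound uses Reed–Solomon codes at several scales, as in constructions of tree codes.

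## 7 Conclusion

Convexity makes a GNN safe to run asynchronously, but it limits how far the network can carry a nonlinear computation. On the relay task that distance is $k\log\Lambda$, up to subpolynomial factors. Asynchrony itself imposes no such limit, since a small max-norm contraction solves the task. This favors richer fixed-point architectures when information must be transformed over many hops.

The results have limitations. The lower bound requires each local term to be convex or monotone, and does not cover objectives that are convex only after summation. It bounds dynamic range, not running time, and node-wise preconditioning in floating point may cope with some exponentially scaled energies. The upper bound uses position-dependent energies and does not bound the size of the input-convex networks needed to represent them. The exponents $10$ and $1/12$ are not optimized.

## References

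- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- S. Jafarpour, A. Davydov, A. Proskurnikov, F. Bullo. Robust implicit networks via non-Euclidean contractions. *NeurIPS*, 2021.
- J. Liu, L. Ding, S. Osher, W. Yin. Expressive power of implicit models: rich equilibria and test-time scaling. arXiv:2510.03638, 2025.
- J. Liu, B. Hooi, K. Kawaguchi, X. Xiao. MGNNI: multiscale graph neural networks with implicit layers. *NeurIPS*, 2022.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- G. Minty. Monotone networks. *Proc. Roy. Soc. A*, 1960.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
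- B. Scellier, S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2024.
- O. Solodova, N. Richardson, D. Oktay, R. P. Adams. Graph neural networks gone hogwild. *ICLR*, 2025. arXiv:2407.00494.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.
- Y. Yang, T. Liu, Y. Wang, Z. Huang, D. Wipf. Implicit vs unfolded graph neural networks. arXiv:2111.06592, 2021.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## Appendix A: The Fixed-point GNN

*Proof of Proposition 3.1.* A machine with $O(b)$ bits of state solves the task by reading the chain from left to right. In the compact layout it stores only the pointer.

In the spelled layout it also stores an entry counter, a one-hot position within the entry, and a $b$-bit shift register. An opening marker resets the counter and the position. On reading a bit, the machine shifts it into the register if the counter equals the pointer, and then advances. A closing marker copies the register to the pointer. One step is a Boolean circuit of size $O(b)$.

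Encode bits as $\pm1$, and replace AND, OR and NOT by $\min$, $\max$ and negation. Each gate costs $O(1)$ ReLU units. The resulting map $\Phi$ is $1$-Lipschitz in the max norm and computes the circuit on signs. If all its inputs have absolute value at least $c>0$, so do its outputs.

Use the update $h_i\leftarrow(1-1/\ell)\,\Phi(h_{i-1},\text{features of }i)$, where $h_0$ encodes the initial state. At the fixed point all signs are correct, and all coordinates have absolute value at least $(1-1/\ell)^\ell\ge1/4$. The readout inspects the sign of the parity bit. Once $h_{i-1}$ has its final value, $h_i$ attains its own within $2B$ steps. ∎

## Appendix B: Proof of the Characterization

### B.1 From Equilibria to Certificates

This subsection applies to every layout. Rescale embeddings by $1/\gamma$ and forces by $1/(\beta\gamma)$, so that $\beta=\gamma=1$ and $L,G\le\Lambda$. Note that $\Lambda\ge\ell\ge3n$.

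Let $c_j$ be the last node of block $j$. Let $H_{(j)}$ be $H$ with all coordinates outside block $j$ set to zero. Define

$$
F^j_x(H)=H_{(j)}+\sum_{i\in\text{block }j}g^i_x(H),\qquad F_x=\sum_{j=1}^nF^j_x,\qquad f_j(x)=\sum_{j'\le j}F^{j'}_x(H^x).
$$

The map $F^j_x$ depends on $x$ only through $x_j$. Any sum of distinct maps $F^j_x$ is $\Lambda^3$-Lipschitz and has norm at most $\Lambda^2$ at the origin. Since $F_x$ is $1$-strongly monotone and $F_x(H^x)=0$, we get

$$
\|H^x\|\le\Lambda^2,\qquad\|f_j(x)\|\le\Lambda^6. \tag{1}
$$

We have $f_0=f_n=0$. For $0<j<n$, the vector $f_j(x)$ is supported on nodes up to $c_j+1$. It also equals $-\sum_{j'>j}F^{j'}_x(H^x)$, which is supported on nodes from $c_j$ on. Hence it is supported on $\{c_j,c_j+1\}$. Put

$$
K_j(x,y)=-\langle f_j(x)-f_j(y),\,H^x-H^y\rangle. \tag{2}
$$

This matrix is symmetric, and its entries are at most $4\Lambda^8$ in absolute value. Expanding (2) gives a function of $x$, a function of $y$, and two inner products in dimension $2k$. So its rank is at most $4k+2$.

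Clearly $K_0=K_n=0$. If $x_j=y_j$, monotonicity gives

$$
K_{j-1}(x,y)-K_j(x,y)=\langle F^j_x(H^x)-F^j_x(H^y),H^x-H^y\rangle\ge\|H^x_{(j)}-H^y_{(j)}\|^2. \tag{3}
$$

This proves (C2). Two classified inputs with different labels have $\|h^x_\ell-h^y_\ell\|\ge1$, so (3) with $j=n$ proves (C3). This establishes Theorem 3.2(a). ∎

### B.2 From Certificates to Energies

For $0<j<n$, factor $K_j(x,y)=\langle a_j(x),b_j(y)\rangle$ with vectors in $\mathbb R^d$ of norm at most $Q=R\sqrt d$. To obtain such a factorization, choose a square submatrix of order $\operatorname{rank}K_j$ with the largest absolute determinant. By Cramer's rule, every row of $K_j$ is a combination of the chosen rows with coefficients in $[-1,1]$.

Set $a_0=b_0=0$ and $b_n(y)=(\chi(y),0,\dots,0)$. Define

$$
\mathcal C_j(x_j)=\operatorname{conv}\{(b_{j-1}(y),b_j(y)):y_j=x_j\}.
$$

Give node $3j-1$ the energy $\frac12\operatorname{dist}^2\big((h_{3j-2},h_{3j-1}),\mathcal C_j(x_j)\big)$. Give every other node $i>1$ the energy $\frac12\|h_i-h_{i-1}\|^2$, and give node $1$ zero energy. These functions are convex, and their gradients satisfy Assumption 2.1 with $L=2$ and $G=2Q$. Take $\zeta=1/(40nQ)$ and $\beta=\zeta^2/(\ell Q^2)$.

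The configuration $h_{3j-2}=b_{j-1}(x)$, $h_{3j-1}=h_{3j}=b_j(x)$ has total energy at most $\zeta^2/2$. So at the minimizer, every distance appearing in a node energy is at most $\zeta$.

Let $(p_j,q_j)$ be the projection of $(h^x_{3j-2},h^x_{3j-1})$ onto $\mathcal C_j(x_j)$. Then $\|q_j-p_{j+1}\|\le4\zeta$ and $\|q_n-h^x_\ell\|\le2\zeta$. By (C2) and linearity, $\langle a_j(x),q_j\rangle\le\langle a_{j-1}(x),p_j\rangle$ for $j<n$. Chaining these inequalities gives

$$
\langle a_{n-1}(x),p_n\rangle\le4nQ\zeta.
$$

Write $(p_n,q_n)$ as a convex combination over inputs $y$ with $y_n=x_n$. For these inputs $K_{n-1}(x,y)\ge0$, and $K_{n-1}(x,y)\ge1$ if the labels differ. The inputs with the wrong label therefore have total weight at most $4nQ\zeta$. Hence

$$
\chi(x)\,(h^x_\ell)_1\ge1-8nQ\zeta-2\zeta\ge3/4.
$$

The sign of the first coordinate classifies $x$ with margin $1/2$, and $\Lambda=(\ell dR)^{O(1)}$. This proves Theorem 3.2(b). ∎

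## Appendix C: Proof of the Lower Bound

We keep the normalization and notation of Appendix B.1. Put $\eta=k\log\Lambda/n$. We may assume that $\eta$ is below a small absolute constant, since otherwise the theorem is trivial. Then $k\le n\le\Lambda$. Also $n$ is large, because $\eta\ge1/n$.

### C.1 Rounding on Product Sets

Every embedding can depend on every table. The first lemma lets us condition on approximate embeddings while keeping the tables independent.

**Lemma C.1.** The set $X$ has a partition into $\exp(O(n^4))$ product sets, called *cells*, with the following property. If $\hat x$ lies in the cell of $x$ and $\hat y$ lies in the cell of $y$, then $|K_j(x,y)-K_j(\hat x,\hat y)|\le1/(18n)$ for all $j$.

*Proof.* Let $I=\{c_j,c_j+1:0<j<n\}$. A node of block $j$ outside $I$ appears only in $F^j_x$. Given embeddings $z$ on $I$, extend them to $H_x(z)$ by requiring all components of $F_x$ outside $I$ to vanish. These equations split by block, and each part has a unique solution by strong monotonicity.

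Consequently $\varphi_j(z)=F^j_x(H_x(z))$ depends only on $z$ and $x_j$, and is supported on at most four nodes of $I$. Let $\varphi=\sum_j\varphi_j$, and let $z^*$ be the restriction of $H^x$ to $I$. Strong monotonicity and the Lipschitz bound give

$$
\|H_x(z)-H^x\|^2\le\langle\varphi(z),z-z^*\rangle,\qquad\|\varphi(z)\|\le\Lambda^3\|H_x(z)-H^x\|.
$$

It follows that

$$
\|H_x(z)-H^x\|\le\min\{\|\varphi(z)\|,\ \Lambda^3\|z-z^*\|\},\qquad\langle\varphi(z),z-z^*\rangle\ge\Lambda^{-6}\|\varphi(z)\|^2. \tag{4}
$$

Set $\delta=\Lambda^{-13}$ and $\xi=\delta^2\Lambda^{-10}$. Consider $n$ players, where player $j$ knows $x_j$. They maintain a common convex body, initially the ball of radius $2\Lambda^2$ about the origin in dimension $k|I|\le2nk$. In each round:

1. Let $z$ be the centroid of the body. Player $j$ announces $\varphi_j(z)$ with error at most $\xi/n$. Let $\tilde\varphi$ be the sum of the announcements.
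2. If $\|\tilde\varphi\|\le2\delta$, stop. Otherwise intersect the body with $\{z':\langle\tilde\varphi,z-z'\rangle\ge0\}$.

In a round that does not stop, $\|\varphi(z)\|\ge\delta$. For $\|z'-z^*\|\le\xi$, (4) then gives

$$
\langle\tilde\varphi,z-z'\rangle\ge\Lambda^{-6}\|\varphi\|^2-\xi\|\varphi\|-4\xi\Lambda^2\ge(\Lambda^{-6}-\Lambda^{-10}-4\Lambda^{-8})\|\varphi\|^2>0.
$$

So the body always contains the ball of radius $\xi$ about $z^*$. By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body has at most a fraction $1-1/e$ of its volume. The protocol therefore stops after $O(nk\log\Lambda)$ rounds.

By (1) and (4), $\|\varphi_j(z)\|\le\Lambda^{O(1)}$, so each round takes $O(nk\log\Lambda)$ bits. The total is $O((nk\log\Lambda)^2)=O(n^4)$ bits. Define a cell to be the set of inputs with a given transcript. Each announcement depends only on one table and on earlier announcements, so cells are product sets.

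At termination $\|H_x(z)-H^x\|\le3\delta$. Within a cell, $z^*$ thus varies by at most $6\delta$, and $f_j$ varies by at most $2(3\delta\Lambda^3+\xi)\le8\delta\Lambda^3$. By (1) and (2), $K_j$ changes by at most $32\delta\Lambda^5+24\delta\Lambda^6\le1/(18n)$. ∎

Fix a representative of each cell, write $\hat x$ for the representative of the cell of $x$, and define

$$
\hat K_j(x,y)=9K_j(\hat x,\hat y)-j/n,\qquad\Delta_j=\hat K_{j-1}-\hat K_j.
$$

These symmetric matrices depend only on cells. Put $R=\Lambda^{12}$ and $d=10k$. Equations (2) and (3) and Lemma C.1 give:

- (P1) $\hat K_0=0$, $\hat K_n=-1$, $|\hat K_j|\le R$, and $\operatorname{rank}\Delta_j\le8k+2\le d$.
- (P2) $\Delta_j(x,y)\ge0$ if $x_j=y_j$.
- (P3) $\hat K_{n-1}(x,y)\ge8$ if $x_n=y_n$ and $x,y$ are classified inputs with different labels.

### C.2 Moving the Disagreement Down the Chain

Let $w=\lceil k\eta^{-2/3}\rceil$ and $T=\lfloor(n-2)/w\rfloor$. Since $w\le2\eta^{1/3}n/\log\Lambda$, we have $T\ge n/(2w)$.

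Draw $x$ uniformly from $X$. We reveal information in stages $t=0,\dots,T$, and call everything revealed so far the *history*. The history at stage $t$ determines a position $j\le1+tw$, the tables $x_1,\dots,x_{j-1}$, and sets of tables $A_j,\dots,A_n$. It also determines a weight function $r_t:X\to[1,R]$ that is constant on cells. We maintain two invariants:

- (I1) Given the history, $x_j,\dots,x_n$ are independent and uniform on $A_j,\dots,A_n$.
- (I2) $\hat K_j(y,y')\le r_t(y)r_t(y')$ for all $y,y'\in X$ that agree in their first $j-1$ tables.

Initially $j=1$, each $A_i$ contains all tables, and $r_0=R$. To pass to the next stage:

1. Draw and reveal $n$ fresh independent uniform tables from $A_j$. Let $x^m$ be $x$ with $x_j$ replaced by the $m$-th of these tables.
2. Reveal the cells of $x^1,\dots,x^n$. For $i>j$, let $A'_i$ be the intersection of $A_i$ with the $i$-th factors of these cells.
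3. Draw $j'$ uniformly from $\{j+1,\dots,j+w\}$, using fresh randomness. Reveal $j'$ and $x_j,\dots,x_{j'-1}$.

Cells are product sets, so (I1) holds for the new position $j'$ and the sets $A'_i$. The sequence of positions is independent of $x$.

To define the new weight, write $r=r_t$ and $v(y)=\Delta_{j'}(y,\cdot)/r(y)$. The vectors $v(y)$ span a space of dimension at most $d$. For $y\in X$, let

$$
\lambda(y)=n\cdot\min\Big\{\|c\|^2:\sum_{m=1}^nc_mv(x^m)=v(y)\Big\},\qquad
\sigma(y)=\frac1n\sum_{m=1}^n\Big(\frac{\Delta_{j'}(y,x^m)}{r(y)r(x^m)}\Big)^2.
$$

If no such $c$ exists, put $r_{t+1}(y)=R$. Otherwise put

$$
\theta(y)=(\lambda(y)\sigma(y))^{1/4},\qquad r_{t+1}(y)=\min\{R,\max\{1,r(y)\theta(y)\}\}.
$$

This function is determined by the new history and is constant on cells.

We check (I2). It is immediate if either new weight equals $R$. Otherwise, expand $v(y')$ in the vectors $v(x^m)$, evaluate at $y$, and apply Cauchy–Schwarz:

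$$
\frac{|\Delta_{j'}(y,y')|}{r(y)r(y')}\le\sqrt{\lambda(y')\sigma(y)}.
$$

By symmetry, the same bound holds with $y$ and $y'$ exchanged. The geometric mean of the two bounds is $\theta(y)\theta(y')$. If $y,y'$ agree in their first $j'-1$ tables, then $\hat K_{j'-1}(y,y')\le0$ by (P1) and (P2). Hence

$$
\hat K_{j'}(y,y')\le|\Delta_{j'}(y,y')|\le r_{t+1}(y)\,r_{t+1}(y').
$$

**Lemma C.2.** There is a stage $t<T$ with $\Pr[r_t(x)\ge e]=O(\eta^{1/3})$.

*Proof.* Consider one step. The inputs $x$ and $x^m$ differ only in table $j$. By (P2), the numbers $\Delta_i(x,x^m)$ with $i>j$ are nonnegative. By (P1) and (I2), their sum is

$$
\hat K_j(x,x^m)+1\le2r(x)r(x^m).
$$

Averaging their squares over the choice of $j'$ gives $\mathbb E\,\sigma(x)\le4/w$.

Next put $x^0=x$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{n+1}$ whose kernel is $\{c:\sum_{m=0}^nc_mv(x^m)=0\}$. Its trace is at most $d$. Given the old history, $j'$ and $x_{>j}$, the function $v$ is fixed and $x^0,\dots,x^n$ are i.i.d. Therefore $\mathbb E\,\Pi_{00}\le d/n$. The event $\mathcal E=\{\Pi_{00}\le1/2\}$ thus fails with probability at most $2d/n$.

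Column $0$ of $\mathrm{Id}-\Pi$ lies in the kernel of $\Pi$. On $\mathcal E$, the coefficients $c_m=\Pi_{m0}/(1-\Pi_{00})$ for $m\ge1$ therefore represent $v(x)$. Since $\sum_{m\ge0}\Pi_{m0}^2=\Pi_{00}$, they satisfy $\|c\|^2=\Pi_{00}/(1-\Pi_{00})\le2\Pi_{00}$. So $\mathbb E[\lambda(x);\mathcal E]\le2d$, and Cauchy–Schwarz gives

$$
\mathbb E[\theta(x)^2;\mathcal E]\le\sqrt{8d/w}.
$$

On $\mathcal E$, the inequality $\log\theta\le2\theta^2-1$ gives

$$
\log\frac{r_{t+1}(x)}{r_t(x)}\le\max\{-\log r_t(x),\ \log\theta(x)\}\le2\theta(x)^2-\mathbf 1[r_t(x)\ge e].
$$

Off $\mathcal E$, the left side is at most $\log R-\mathbf 1[r_t(x)\ge e]$. Take expectations and sum over $t$, using $r_0=R$ and $r_T\ge1$:

$$
\frac1T\sum_{t<T}\Pr[r_t(x)\ge e]\le\frac{\log R}{T}+2\sqrt{\frac{8d}{w}}+\frac{2d\log R}{n}=O(\eta^{1/3}).\qquad∎
$$

### C.3 The Pointer Stays Unpredictable

Let $\epsilon_t$ be the expected total variation distance from uniform of the law of $s_j$ given the history at stage $t$. Here $j$ is the position at that stage.

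**Lemma C.3.** For all $t\le T$, $\epsilon_t=O(n^{-1/2})$.

*Proof.* For a set $A$ of tables, let $\operatorname{def}(A)=\log(N^N/|A|)$. Given the old history and the fresh tables, the cells revealed in step 2 have probability $\prod_{i>j}|A'_i|/|A_i|$. So the expected increase of $\sum_{i>j}\operatorname{def}(A_i)$ equals the conditional entropy of these $n$ cells, which is $O(n^5)$. At every stage, therefore,

$$
\mathbb E\sum_{i\ge j}\operatorname{def}(A_i)=O(n^6).
$$

Consider one step. Let $\tau(s)$ be the total variation distance from uniform of $u(s)$, where $u$ is uniform on $A'_{j'}$. Pinsker's inequality and subadditivity of entropy give

$$
\sum_s\tau(s)^2\le\tfrac12\operatorname{def}(A'_{j'}).
$$

Let $\pi=x_{j'-1}\circ\dots\circ x_{j+1}$, which is the identity if $j'=j+1$. By (I1), $\epsilon_{t+1}=\mathbb E\,\tau(\pi(s_j))$.

Given the old history, the pair $(\tau,\pi)$ depends only on $j'$, the fresh tables and $x_{>j}$. It is therefore independent of $x_j$, and hence of $s_j$. Replacing $s_j$ by an independent uniform pointer and applying Cauchy–Schwarz yields

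$$
\epsilon_{t+1}\le\epsilon_t+\Big(\mathbb E\sum_s\frac{|\pi^{-1}(s)|^2}{N^2}\Big)^{1/2}\Big(\mathbb E\sum_s\tau(s)^2\Big)^{1/2}.
$$

Given only the positions, $\pi$ is a composition of fewer than $n$ independent uniform tables. The first expectation is the probability that $\pi$ takes the same value at two independent uniform pointers, which is at most $n/N$. Each increment is thus $O(\sqrt{n^7/N})=O(n^{-3/2})$. Since $\epsilon_0=0$ and $T\le n$, the lemma follows. ∎

*Proof of Theorem 4.1.* Take the stage $t$ from Lemma C.2. Its position satisfies $j\le n-1$. Condition on the history and on $x_{>j}$, so that only $x_j$ remains random.

Any two remaining inputs of weight below $e$ satisfy $\hat K_{n-1}\le\hat K_j<e^2<8$, by (P2) and (I2). By (P3), all classified inputs of weight below $e$ then have the same label. Hence

$$
\Pr[x\text{ is classified}]\le\Pr[r_t(x)\ge e]+\frac12+\frac12\,\mathbb E\,\big|\mathbb E[\chi(x)\mid\text{history},x_{>j}]\big|.
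$$

Let $\bar\chi$ be the average of $(-1)^{x_n\circ\dots\circ x_{j+1}(s)}$ over $s\in[N]$. By (I1), the last expectation is at most $2\epsilon_t+\mathbb E|\bar\chi|$.

The table $x_n$ is uniform and $N$ is even. So $\mathbb E\bar\chi^2$ is the probability that two independent uniform pointers coincide before the last table, which is at most $n/N$. The classification probability is therefore at most $\frac12+O(\eta^{1/3})+O(n^{-1/2})$. Since $\eta\ge1/n$, this proves the theorem. ∎

## Appendix D: Nonsmooth and Stacked Energies

*Proof of Proposition 4.3(a).* Replace each $u^i_x$ by its Moreau envelope with parameter $\nu=\beta\gamma^2/(2\ell G^2)$. The envelope is convex and local, and lies between $u^i_x-\nu G^2/2$ and $u^i_x$. Its gradient is $1/\nu$-Lipschitz and has norm at most $G$.

Add the strong convexity inequalities at the old and new minimizers. This shows that their squared distance is at most $\ell\nu G^2/(2\beta)=\gamma^2/4$. Every classified input thus remains classified with margin $\gamma/2$. The new dynamic range is at most $2\Lambda^3$, so Theorem 4.1 applies. ∎

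*Proof of Proposition 4.3(b).* Normalize $\beta=\gamma=1$ and let $\vartheta=1/(6\Lambda)$. Multiply the embeddings and the equation of layer $a$ by $\vartheta^a$. Its forces are then $1/6$-Lipschitz in the previous layer.

Concatenate the layers. The joint force at node $i$ satisfies

$$
\langle g^i_x(H)-g^i_x(H'),H-H'\rangle\ge-\frac16\sum_{|i'-i|\le1}\|h_{i'}-h'_{i'}\|^2.
$$

For each node $i'$, take half of the regularizing term $h_{i'}$ and divide it equally among the at most three forces whose neighborhoods contain $i'$. Every force becomes monotone, and the equilibrium is unchanged. We obtain a single monotone equilibrium GNN with width $Dk$, $\beta=1/2$, $L,G=O(\Lambda)$ and margin $\vartheta^D$. Its dynamic range is $\Lambda^{O(D)}$, so Theorem 4.1 applies. ∎

## Appendix E: Proof of the Upper Bound

By Theorem 3.2(b), it suffices to construct a certificate. Choose a prime $q$ with $e^{\sqrt{\log n}}\le q\le4e^{\sqrt{\log n}}$. Let $p\ge1$ be the least integer with $q^p\ge w$, and put $\rho=\lceil p\log_2N\rceil+1$. Then $p\le\sqrt{\log n}+1$ and $q^p\le qw$.

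**Memory.** For a position $j$ and $0\le i\le p$, let $j_i=q^i\lfloor j/q^i\rfloor$. The *memory* of an input at $j$ is $(s_{j_p},\dots,s_{j_0})$. It contains $s_j$, so together with $x_{j+1}$ it determines the memory at $j+1$. Its *level-$i$ prefix* is $(s_{j_p},\dots,s_{j_i})$.

For each level $1\le i\le p$, assign distinct polynomials over $\mathbb F_q$ of degree less than $\rho$ to the possible prefixes. This is possible because $q^\rho\ge N^p$. Two distinct such polynomials agree at fewer than $\rho$ points.

**Collisions.** Fix a position $j$ and two inputs. For $\tau\in\{0,\dots,q-1\}$, let $J_i(\tau)$ indicate that their level-$i$ polynomials agree at $\tau$. Let $t_i=\lfloor j/q^{i-1}\rfloor\bmod q$, and define

$$
Z_i=\prod_{i'=i+1}^{p}J_{i'}(t_{i'})\quad(0\le i\le p),\qquad V=\sum_{i=1}^p\rho^{i-1}Z_i\sum_{\tau>t_i}J_i(\tau).
$$

Thus $Z_0$ indicates that the inputs share a bucket, and $V$ is a budget for future collisions. Since $\rho\ge2$, we have $V+Z_0\le q\rho^p$. A superscript $+$ denotes the same quantities at position $j+1$.

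**Lemma E.1.** If $q^p$ does not divide $j+1$ and the two memories at $j+1$ differ, then $V^++Z_0^+\le V$.

*Proof.* In passing from $j$ to $j+1$, one digit $t_m$ increases by one, and the lower digits reset from $q-1$ to $0$. The prefixes of levels $m$ and above are unchanged.

The terms of $V$ with $i>m$ are therefore unchanged, and its terms with $i<m$ are zero. The term with $i=m$ decreases by

$$
\rho^{m-1}Z_mJ_m(t_m+1)=\rho^{m-1}Z^+_{m-1}.
$$

It remains to bound $Z_0^+$ and the new lower terms by this amount. The last $m$ entries of the new memory all equal $s_{j+1}$. Since the two new memories differ, their prefixes differ at every level $i<m$. At these levels $\sum_\tau J^+_i(\tau)\le\rho$.

Define

$$
S_i=Z^+_0+\sum_{i'=1}^i\rho^{i'-1}Z^+_{i'}\sum_{\tau>0}J^+_{i'}(\tau).
$$

We claim $S_i\le\rho^iZ^+_i$ for $0\le i<m$. This holds for $i=0$. For $i\ge1$, use $Z^+_{i-1}=Z^+_iJ^+_i(0)$ and induction:

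$$
S_i\le\rho^{i-1}Z^+_i\sum_{\tau\ge0}J^+_i(\tau)\le\rho^iZ^+_i.
$$

The case $i=m-1$ proves the lemma. ∎

*Proof of Theorem 5.1.* Let $\varepsilon=1/(4q\rho^p)$. Assign unit vectors to the $N^{p+1}$ possible memories, with pairwise inner products at most $\varepsilon$ in absolute value. Normalized random sign vectors achieve this in dimension $O(\varepsilon^{-2}p\log N)$, by Hoeffding's inequality and a union bound.

For two inputs, let $\kappa$ be the inner product of their memory vectors at $j$. Define

$$
W=1+4\varepsilon V+2\varepsilon Z_0,\qquad U_j=W\,(1-Z_0\kappa).
$$

If the memories agree, then $Z_0=\kappa=1$ and $U_j=0$. If they differ, then $W\le2$ gives $|U_j-W|\le2\varepsilon Z_0$, and so

$$
1\le1+4\varepsilon V\le U_j\le1+4\varepsilon(V+Z_0)\le2. \tag{5}
$$

Set $K_j=2^{\lfloor n/q^p\rfloor-\lfloor j/q^p\rfloor}U_j$ for $j<n$, and $K_n=0$. All entries are nonnegative.

All memories agree at position $0$, which gives (C1). Inputs with the same last table and different labels have different pointers $s_{n-1}$, which gives (C3).

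For (C2), suppose $x_{j+1}=y_{j+1}$. If $j+1=n$, or if the memories at $j+1$ agree, then $K_{j+1}(x,y)=0$ and we are done. Otherwise the memories differ at both $j$ and $j+1$. If $q^p$ divides $j+1$, the prefactor halves and (5) suffices. If not, Lemma E.1 and (5) give

$$
U_{j+1}\le1+4\varepsilon(V^++Z^+_0)\le1+4\varepsilon V\le U_j.
$$

Finally we bound the rank, which is submultiplicative under entrywise products. Each $J_i(\tau)$ has rank at most $q$, so $Z_i$ has rank at most $q^{p-i}$. Since $Z_0Z_i=Z_0$ entrywise, both $W$ and $WZ_0$ have rank at most $(p+2)q^{p+2}$. Hence

$$
\operatorname{rank}K_j=O\big(p\,q^{p+2}\cdot\varepsilon^{-2}p\log N\big)\le w\cdot O\big(p^2q^5\rho^{2p}\log N\big)=w\cdot\exp\!\big(O(\sqrt{\log n}\,\log\log n)\big).
$$

The certificate has size at most $2^{n/w+1}$. Theorem 3.2(b) converts it into an energy GNN of the stated width with $\log\Lambda=O(n/w+\log n)$. ∎
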